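# Resolving Envy One Good at a Time Without Creating New Envy Is Ackermann-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether the envy in a fixed allocation can be resolved by adding goods of unlimited supply is decidable in polynomial time for additive valuations (Bentert et al., IJCAI 2025). We ask whether the goods can be handed out one at a time so that no agent ever envies someone it did not envy at the start. We prove that this question is Ackermann-complete. This holds even with a single envy edge and two kinds of goods, worth 6 and 62 to one agent and 6 and 61 to all others. In these instances, a constant number of goods per agent resolves envy when delivered simultaneously. Yet when stepwise delivery is possible, the number of goods it needs is not bounded by any primitive recursive function of the number of agents. With more kinds of goods, hardness also holds for values in {0,1,2} and, separately, when each step may give arbitrary bundles to all but two agents. In contrast, the problem is polynomial-time solvable for one kind of good and in PSPACE for binary valuations.

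## 1 Introduction

An unfair allocation of indivisible goods often cannot be undone, but it may be repaired by giving the agents more. Think of a charity that holds a large stock of a few kinds of goods and wishes to compensate recipients who fared badly in the past. Bentert et al. [1] formalized this task as Envy Elimination by Adding Goods. Their main theorem solves it in polynomial time when supply and budget are unbounded.

Their solution relies on simultaneous delivery. The second phase of their algorithm repeatedly offers two bundles to *all* agents and lets each take the one it prefers, so that no new envy arises. A charity, however, usually serves its recipients one after another. It may wish to keep the same guarantee: at no point should the repair make an agent envy someone it did not envy before.

One might hope that an unlimited supply makes this easy to arrange, or at least easy to decide. We show that the question is decidable, but not by any algorithm with primitive recursive running time.

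**Related work.** Bentert et al. [1] also prove NP-hardness and W[1]-hardness when supply or budget is bounded. For bounded supply, Lin et al. [13] give a polynomial-time algorithm for one additional item and show NP-completeness for two. Both works constrain only the final allocation.

Constraints on intermediate allocations have been studied for a fixed set of goods. Igarashi et al. [10] show that connecting two allocations that are envy-free up to one good (EF1) by EF1-preserving exchanges is PSPACE-complete. Closest to our requirement is the work of Chandramouleeswaran et al. [3]. They restore EF1 by transfers that create no new EF1-envy, and they prove PSPACE-completeness for monotone binary valuations. These problems have finitely many states, whereas an unlimited supply yields infinitely many. We are not aware of an earlier Ackermann-complete problem in fair division.

Our source of hardness is reachability in vector addition systems, whose complexity was settled by Leroux and Schmitz [12], Czerwiński and Orlikowski [6], and Leroux [11]. We use their results as a black box.

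**Our contributions.** We study Stepwise Envy Elimination, defined in Section 2, for additive non-negative valuations and unlimited supply. Existing envy may grow temporarily, but no new envy edge may appear. Table 1 lists the results.

Section 3 gives a short reduction with one item for each transition of a counter system. It yields hardness for values in {0,1,2}, for few agents, and for deliveries in large batches.

Section 4 contains our main result: two additional items with fixed values suffice. Here the entire computation must be encoded in the initial allocation. The idea is that the cheaper item can be eliminated, leaving a lower bound on the weights of directed cycles. Rounding makes these weights depend on how many expensive items the agents hold modulo 6. We use this dependence to enforce inequalities between unbounded counters.

| Setting | Complexity | Reference |
|---|---|---|
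| All goods delivered at once | in P | [1] |
| One additional item | in P | Proposition 8 |
| Two additional items with fixed values | Ackermann-complete | Theorem 12 |
| Additional items valued in {0,1} | in PSPACE | Proposition 6 |
| All items valued in {0,1,2} | Ackermann-complete | Theorem 4 |
| 13 agents | Tower-hard | Theorem 5 |
| Batches serving at most $n-2$ of $n$ agents | Ackermann-hard | Theorem 5 |

*Table 1: Resolving envy without creating new envy. Except in the first and last rows, goods are delivered one at a time.*

## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$. Paths and cycles are directed and simple.

There is a set $A$ of $n$ agents, an initial allocation $\sigma$, and a set $R$ of *additional items*, each with infinite supply. Each agent $a$ has an additive valuation $v_a$ with values in $\mathbb N$. An *extension* $\rho$ gives each agent $a$ a finite multiset $\rho(a)$ over $R$. For distinct agents $a,b$, the *slack* is
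$$s_\rho(a,b)=v_a(\sigma(a))+v_a(\rho(a))-v_a(\sigma(b))-v_a(\rho(b)).$$
We write $s(a,b)$ for the initial slack. The pair $(a,b)$ is an *envy edge* if $s(a,b)<0$, and it is *protected* otherwise. An extension is *safe* if all protected pairs have non-negative slack. It *resolves envy* if all pairs do.

A *schedule* is a finite sequence of steps, each giving one copy of one item to one agent. It is *safe* if every prefix yields a safe extension, and *resolving* if the final extension resolves envy.

> **Stepwise Envy Elimination**
>
> **Input:** Agents with additive valuations, an initial allocation, and a set of additional items with infinite supply.
>
> **Question:** Is there a safe resolving schedule?

Our reductions specify the initial slacks directly. Any integers can be realized with one initial item per agent: let $a$ value its own item at $m_a=\max\{0,\max_b s(a,b)\}$ and the item of $b$ at $m_a-s(a,b)$.

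A $D$-dimensional *vector addition system with states* (VASS) is a finite directed multigraph whose vertices are called states and whose edges have labels in $\mathbb Z^D$. *Reachability* asks for a walk from a given state $q_{\rm in}$ to a given state $q_{\rm out}$ whose labels have non-negative prefix sums and total sum zero. We use the following results.

- Reachability is in Ackermann [12]. It is Ackermann-hard even if each label is zero or a signed unit vector [6, 11].
- It is Tower-hard for $D=8$ [7], and $\mathbf F_k$-hard for $D=2k+3$ and every $k\ge3$ [5].

Here Tower $=\mathbf F_3\subsetneq\mathbf F_4\subsetneq\dots\subsetneq$ Ackermann are the fast-growing complexity classes [15]. Tower-hard problems have no elementary algorithm, and Ackermann-hard problems have no primitive recursive one. Both statements are unconditional.

**Observation 1.** *Stepwise Envy Elimination is in Ackermann.*

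*Proof.* We build a VASS with one counter for the slack of each protected pair. Each envy edge $(a,b)$ gets two counters, holding $a$'s values for its own bundle and for that of $b$. An edge from $q_{\rm in}$ to a working state loads the initial values. The working state has a loop for each possible step and a zero edge to $q_{\rm out}$.

Loops at $q_{\rm out}$ decrement a slack counter, the first counter of an envy edge, or both counters of an envy edge. They can empty all counters exactly if envy has been resolved. ∎

For the lower bounds, we use a stateless form of reachability. A *counter system* of dimension $d$ consists of a finite set $\Delta\subseteq\mathbb Z^{\{0,\dots,d\}}$ and a start vector $c$ with $c_0<0\le c_1,\dots,c_d$. A *run* starts at $c$ and repeatedly adds vectors from $\Delta$, keeping coordinates $1,\dots,d$ non-negative. It is *successful* if it ends at a vector $x$ with $x_0\ge0$. Thus coordinate 0 is an integer counter, as in [2].

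We call the system *simple* if

- all entries of $c$ and of the vectors in $\Delta$ lie in $\{-1,0,1\}$,
- $|\Delta|\ge2$, and
- every $\delta\in\Delta$ has $\delta_i=-1$ for at least two $i\in[d]$.

The next lemma uses standard encodings. The one in part (b) is due to Hopcroft and Pansiot [9].

**Lemma 2.** *(a) Deciding whether a simple counter system has a successful run is Ackermann-hard. (b) Reachability in dimension $D$ reduces in polynomial time to the existence of a successful run in a counter system of dimension $D+3$. In both cases, we may assume that some $\delta\in\Delta$ has $\delta_0>0$.*

*Proof.* We give each state $q$ a non-zero code $\kappa(q)$ in new coordinates and start at $(0,\kappa(q_{\rm in}))$. An edge from $q$ to $q'$ with label $\lambda$ becomes the vector $(\lambda,\kappa(q')-\kappa(q))$. We also add the final vector $(0,-\kappa(q_{\rm out}))$. The codes will ensure that each vector is applicable only in its own source state.

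Coordinate 0 is defined as minus the sum of all other coordinates. A run is then successful exactly if it ends at zero, and the final vector has $\delta_0>0$.

For (a), take zero or signed unit labels, subdivide loops, and use distinct unit vectors as codes. We may assume that there is an edge, so $|\Delta|\ge2$. After defining coordinate 0, duplicate every other coordinate. The result is simple.

For (b), subdivide every edge into three. The states then lie in layers $0,1,2$, and each edge leads to the next layer modulo 3. Number the states $1,\dots,k$ and put $\beta_q=(k+1)(k+1-q)$. Depending on its layer, state $q$ gets the code $(q,\beta_q,0)$, $(0,q,\beta_q)$, or $(\beta_q,0,q)$.

By symmetry, consider a vector with source $q$ in layer 0. It requires a first code entry of at least $q$ and a second one of at least $\beta_q-k>0$. So the current state lies in layer 0. Its number is at least $q$ by the first condition and at most $q$ by the second. ∎

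## 3 When Values are Small or Agents are Few

Let $(\Delta,c)$ be a counter system of dimension $d$. Let $M\ge1$ be an integer bounding the absolute values of all entries of vectors in $\Delta$.

We create a *worker* $w$ and *observers* $o_0,\dots,o_d$. An item $t$ is worth 1 to everyone. For each $\delta\in\Delta$, an item $g_\delta$ is worth $M$ to $w$ and $M-\delta_i$ to $o_i$. The initial slacks are

- $s(o_i,o_j)=0$ and $s(o_j,o_i)=1$ for $i<j$,
- $s(w,o_i)=0$ for all $i$,
- $s(o_i,w)=M+c_i$ for $i\in[d]$, and $s(o_0,w)=c_0$.

The only envy edge is $(o_0,w)$.

Suppose that the observers have received only copies of $t$. Let $x$ be $c$ plus the sum of the vectors $\delta$ over all copies of items $g_\delta$ held by $w$. Since $t$ is worth the same to everyone,
$$s_\rho(o_i,o_j)+s_\rho(o_j,o_i)=1,\qquad s_\rho(o_i,w)+s_\rho(w,o_i)=\begin{cases}M+x_i&\text{if } i\in[d],\\ x_0&\text{if } i=0.\end{cases}\tag{1}$$

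**Lemma 3.** *If there is a successful run, then there is a safe resolving schedule. If some $\delta\in\Delta$ has $\delta_0>0$, then an extension with at most $M|c_0|$ items per agent resolves envy.*

*Proof.* We follow the run. When it is at $x$, the slacks will be the initial ones with $x$ in place of $c$.

To simulate $\delta$, give $g_\delta$ to $w$. This leaves $o_i$ with slack $x_i+\delta_i\ge0$ towards $w$ for each $i\in[d]$. It gives $w$ slack $M$ towards every observer. Then give $t$ to $o_0,\dots,o_d$ in this order, and do so $M$ times in total. Whenever an observer is served, every protected pair ending at it has slack at least 1. Afterwards, the slacks correspond to $x+\delta$. Once $x_0\ge0$, envy is resolved.

For the second claim, we use a two-bundle offer as in [1]. Every agent takes its favorite among $|c_0|$ copies of $g_\delta$ and $M|c_0|$ copies of $t$. The worker is indifferent and takes the former. No slack decreases, and that of $(o_0,w)$ rises by $\delta_0|c_0|\ge|c_0|$. ∎

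**Theorem 4.** *Stepwise Envy Elimination is Ackermann-complete, even if all values lie in $\{0,1,2\}$, there is one envy edge, and an extension with one item per agent resolves envy.*

*Proof.* Apply the construction with $M=1$ to a simple system from Lemma 2(a). All values, including those of the initial items, lie in $\{0,1,2\}$. By Observation 1 and Lemma 3, it remains to turn a safe resolving schedule into a successful run.

As long as the observers have received only $t$, their mutual slacks are at most 1 by (1). Each $g_\delta$ is worth 2 to at least two observers. Hence no observer can ever receive it, and (1) holds throughout.

Just before $w$ receives $g_\delta$, the slack of $(o_i,w)$ is at most $1+x_i$ for $i\in[d]$. The step lowers it by $1-\delta_i$, so safety gives $x_i+\delta_i\ge0$. The items $g_\delta$ given to $w$ therefore describe a run. At the end, (1) gives $x_0\ge0$. ∎

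We next allow larger deliveries. A *batch* is an arbitrary extension, and it *serves* the agents to whom it gives something. For a sequence of batches, safety is required only after each complete batch.

**Theorem 5.** *Given a reachability instance of dimension $D$, one can construct in polynomial time an instance with $n=D+5$ agents, one envy edge, and an envy-resolving extension, such that the following holds.*

1. *If the reachability instance is a yes-instance, then there is a safe resolving schedule.*
2. *Otherwise, no safe sequence of batches, each serving at most $n-2$ agents, resolves envy.*

*In particular, resolving envy safely by such batches is Ackermann-hard. Moreover, Stepwise Envy Elimination is Tower-hard for 13 agents and $\mathbf F_k$-hard for $2k+8$ agents, for every $k\ge3$.*

*Proof.* Take the system from Lemma 2(b) and double $c$ and all vectors in $\Delta$. Choose $M$ to exceed the absolute values of all entries in $\Delta$ by at least 2. Then each $g_\delta$ is worth at least 2 to everyone. By Lemma 3, only the second statement needs proof.

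Consider a safe sequence of batches as in that statement, and assume inductively that the observers have received only $t$. The next batch misses some observer. By (1), that observer values the new bundle of each other observer at no more than 1. So every observer receives at most one copy of $t$ and nothing else.

Suppose that $w$ receives $g_{\delta^1},\dots,g_{\delta^h}$ with $h\ge1$, and possibly copies of $t$. For $i\in[d]$, safety and (1) give $M+x_i+1\ge\sum_{j=1}^h(M-\delta^j_i)$, that is,
$$x_i+\delta_i^1+\dots+\delta_i^h\ge(h-1)M-1.$$
Dropping up to $h-1$ of the terms $\delta_i^j$ leaves a sum of at least $-1$. That sum is even, so it is non-negative. Thus $\delta^1,\dots,\delta^h$ continue the run. If envy is resolved at the end, then the run is successful by (1). ∎

A recent preprint [8] obtains $\mathbf F_k$-hardness in dimension $2k+1$ for $k\ge4$, which lowers the number of agents to $2k+6$.

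We close this section by showing that the value 2 in Theorem 4 is necessary.

**Proposition 6.** *Suppose that all additional items have values in $\{0,1\}$ and that all initial slacks are at least $-\Gamma$, where $\Gamma\in\mathbb N$. Then every yes-instance has a safe resolving schedule of length at most $n^{2n+1}(\Gamma+1)$. Hence the problem is in PSPACE for such valuations.*

*Proof.* Take a shortest safe resolving schedule. No agent receives an item it values at 0, since deleting that step would lower no slack.

Rearrange the schedule into *rounds*, where round $k$ contains the $k$-th item of every agent that has one. Keep the original order within each round. When $b$ receives its $k$-th item, any other agent $a$ either already has $k$ additional items or has at least as many as at the corresponding original step. In the first case, $s_\rho(a,b)\ge s(a,b)$. In the second, the slack is at least what it was in the original schedule. So the new schedule is safe.

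A *phase* is a maximal sequence of rounds with the same recipients. There are at most $n$ phases. Fix one, and let $L$ be the number of rounds after it. If $a$ is a recipient in this phase, then no complete round up to the end of the phase lowers the slack of any pair $(a,b)$. For each such pair, mark the first $\Gamma+L+1$ rounds of the phase that raise its slack, or all of them if there are fewer.

Suppose that some round of the phase is unmarked, and delete it. This can harm only the pairs whose slack that round raised. Those pairs already had slack at least $L+1$ before the round. They keep slack at least $L$ during the rest of the phase and lose at most $L$ afterwards. The shorter schedule is thus safe and resolving, a contradiction.

Hence the phase has at most $(n^2-1)(\Gamma+L+1)$ rounds. Going backwards through the phases, $\Gamma+L+1$ grows by a factor of at most $n^2$ each time. So there are at most $n^{2n}(\Gamma+1)$ rounds, each with at most $n$ steps. Such a schedule can be guessed step by step in polynomial space, and Savitch's theorem applies. ∎

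## 4 When There are Few Additional Items

Let $H$ be a digraph on $A$ with integer edge weights $\omega$. We call $\pi\in\mathbb Z^A$ *feasible* if $\omega(a,b)+\pi_a-\pi_b\ge0$ for every edge $(a,b)$. A feasible vector exists exactly if there is no negative cycle. Adding a constant to all entries preserves feasibility. We need a version of a classical argument for marked graphs [4].

**Lemma 7.** *Let $\pi\le\pi'$ be feasible. Suppose that every cycle containing a vertex $b$ with $\pi_b<\pi'_b$ has positive weight. Then $\pi'$ can be reached from $\pi$ through feasible vectors by raising one entry by 1 at a time.*

*Proof.* Suppose that $S=\{b:\pi_b<\pi'_b\}$ is non-empty. Call an edge *tight* if $\pi$ meets its inequality with equality. A cycle of tight edges has weight zero, so some $b\in S$ has no tight incoming edge from $S$. An edge $(a,b)$ with $a\notin S$ is not tight either, since $\pi_a=\pi'_a$, $\pi_b<\pi'_b$, and $\pi'$ is feasible. Raise $\pi_b$ and repeat. ∎

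For one item, we combine this with the difference constraints of [1, 13].

**Proposition 8.** *Stepwise Envy Elimination is polynomial-time solvable if $|R|=1$.*

*Proof.* Let $R=\{t\}$. If $v_a(t)=0$, then the slack of $(a,b)$ never changes. We reject if such a slack is negative and otherwise discard the pair. Each remaining pair gets weight $\lfloor s(a,b)/v_a(t)\rfloor$.

Protected pairs have non-negative weights. Let $Z$ be the set of agents on zero-weight cycles of protected pairs. The first copy given to an agent in $Z$ would make its predecessor on such a cycle envious. So the numbers of copies in a safe resolving schedule form a vector $\pi\ge0$ that vanishes on $Z$ and is feasible for all remaining pairs.

Conversely, Lemma 7, applied to the protected pairs, turns any such $\pi$ into a safe resolving schedule. Its existence can be decided with the Bellman–Ford algorithm. ∎

We now turn to two items $t$ and $g$. There is one special agent $o$. We set
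$$v_a(t)=6,\qquad v_a(g)=60+p_a,\qquad\text{where } p_o=2\text{ and }p_a=1\text{ for }a\ne o.$$

**Eliminating the cheaper item.** Suppose that each agent $a$ has received $T_a$ copies of $t$ and $G_a$ copies of $g$. Put $\pi_a=T_a+10G_a$. Then $s_\rho(a,b)\ge0$ is equivalent to $\omega_G(a,b)+\pi_a-\pi_b\ge0$, where
$$\omega_G(a,b)=\left\lfloor\frac{s(a,b)+p_a(G_a-G_b)}{6}\right\rfloor .$$

From now on, $H$ is the digraph of protected pairs. An *advance* of $b$ changes $G$ to $G'$ by raising $G_b$ by 1. The *test weight* of a cycle through $b$ uses $\omega_{G'}$ on the edge entering $b$ and $\omega_G$ on all its other edges. The cycle *passes* if its test weight is at least 10. The advance is *legal* if all cycles of $H$ through $b$ pass.

**Lemma 9.** *Suppose that every protected pair has initial slack at least 6. Along any sequence of legal advances from $G=0$, all cycles of $H$ have positive weight. Moreover, a safe resolving schedule exists if and only if some such sequence ends at a vector $G$ for which the complete digraph on $A$ has no negative cycle under $\omega_G$.*

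*Proof.* Initially, all edges of $H$ have positive weight. An advance of $b$ does not affect cycles avoiding $b$. The new weight of a cycle through $b$ is at least its test weight. This proves the first claim.

Consider a step of a safe schedule that gives $g$ to $b$, and let $\pi$ be the vector before the step. Then $\pi$ is feasible for $\omega_G$ on $H$. Each edge $(a,b)$ of $H$ also satisfies
$$\omega_{G'}(a,b)-10+\pi_a-\pi_b\ge0.\tag{2}$$
Summing along a cycle through $b$ shows that the cycle passes. If the schedule is resolving, then its final vector $\pi$ is feasible on the complete digraph, which excludes negative cycles.

Conversely, take a sequence of legal advances. By the first claim and Lemma 7, safe steps with $t$ can always move $\pi$ to any prescribed feasible vector of $(H,\omega_G)$, up to an additive constant.

To carry out an advance of $b$, lower the weight of each edge $(a,b)$ of $H$ to $\omega_{G'}(a,b)-10$. By legality, this creates no negative cycle. Hence we can move to a feasible vector satisfying (2), and then safely give $g$ to $b$. After the last advance, move to a vector that is feasible on the complete digraph. ∎

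**Variables.** Fix a simple counter system $(\Delta,c)$. We first create agents called *variables*, together with linear *forms* in their entries of $G$. There is a variable $y_\delta$ for each $\delta\in\Delta$. The others are the fresh inner nodes and dummy leaves of the following full binary trees.

- One tree has root $u$ and the leaves $y_\delta$, $\delta\in\Delta$. Each inner node $a$ with children $a',a''$ yields the form $G_{a'}+G_{a''}-G_a$.
- For each $i\in\{0,\dots,d\}$, a tree has root $e_i$. Its left subtree has the leaves $y_\delta$ with $\delta_i\le0$, and its right subtree those with $\delta_i=-1$. Each of these two subtrees also gets two fresh dummy leaves. Each inner node $a$ with children $a',a''$ yields the form $G_a-G_{a'}-G_{a''}$.

Every form has three distinct variables, and $y_\delta$ occurs $1-\delta_i$ times below $e_i$. Put $N=\sum_\delta G_{y_\delta}$ and $x=c+\sum_\delta G_{y_\delta}\delta$. If all forms are non-negative, then
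$$G_u\le N\qquad\text{and}\qquad G_{e_i}\ge N+c_i-x_i\quad\text{for }0\le i\le d.\tag{3}$$
Equality holds if all forms and all dummy entries are zero.

**Gadgets.** We now add the remaining agents and fix the slacks.

*Ties.* To let $a$ *lead* $b$, we set $s(a,b)=30$ and $s(b,a)=30+p_b$. We let $u$ lead $o$.

*Comparisons.* For $i\in[d]$, we set $s(o,e_i)=32+2c_i$ and $s(e_i,o)=32-c_i$.

*The envy edge.* We set $s(o,e_0)=-32$ and $s(e_0,o)=31$.

*Guards.* Consider a form $\sum_{j=1}^3\varepsilon_jG_{a_j}$ with signs $\varepsilon_j\in\{-1,1\}$. For each of the 36 triples $r\in\mathbb Z_6^3$ with $\sum_j\varepsilon_jr_j\equiv-1\pmod 6$, we add a *guard*. It has fresh agents $b_j,f_j,f'_j$ and numbers $z_j\in\{0,\dots,5\}$ for $j\in[3]$. We call $b_j$ a *proxy* of $a_j$.

- If $\varepsilon_j=1$, then $a_j$ leads $b_j$, and $z_j\equiv r_j-1$.
- If $\varepsilon_j=-1$, then $b_j$ leads $a_j$, and $z_j\equiv r_j$.

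As the only exception, $e_0$ serves as its own proxy, without a tie and with $z_j$ as above. With $f_4=f_1$, we set
$$s(f_j,b_j)=11+z_j,\qquad s(b_j,f_{j+1})=16-z_j,\qquad s(f_j,f'_j)=s(f'_j,f_j)=6.$$
The cycle $f_1b_1f_2b_2f_3b_3$ is the *ring* of the guard. Within the guard, $b_j$ is *marked* if $G_{b_j}$ is congruent to $z_j$ or $z_j+1$ modulo 6. A marked proxy has $\varepsilon_jG_{b_j}$ congruent to $\varepsilon_jr_j$ or $\varepsilon_jr_j-1$. Therefore,
$$\text{if all three proxies are marked, then }\textstyle\sum_j\varepsilon_jG_{b_j}\bmod 6\in\{2,3,4,5\}.\tag{4}$$

*Default edges.* All other pairs have slack 100.

This completes the construction, which takes polynomial time and satisfies the hypothesis of Lemma 9. The *gadget cycles* are the rings and the 2-cycles formed by ties, comparisons, and pairs $f_j,f'_j$. We call $G$ *admissible* if

- (A1) all agents $f_j$ and $f'_j$ have entry 0,
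- (A2) $G_a-G_b\in\{0,1\}$ whenever $a$ leads $b$,
- (A3) $G_{e_i}\le G_o+c_i+1$ for all $i\in[d]$, and
- (A4) no guard has three marked proxies.

By (4), the zero vector is admissible.

**Lemma 10.** *Consider an advance from an admissible $G$ to $G'$. All gadget cycles through the advancing agent pass if and only if $G'$ is admissible.*

*Proof.* For (A1), an advance of $f_j$ or $f'_j$ gives their 2-cycle test weight 1, so it fails. Assume from now on that some other agent advances.

Suppose that an advance moves $G_a-G_b$ between $h$ and $h+1$, in either direction. The 2-cycle on $a,b$ then has test weight
$$\left\lfloor\frac{s(a,b)+p_ah}{6}\right\rfloor+\left\lfloor\frac{s(b,a)-p_b(h+1)}{6}\right\rfloor.$$

For (A2), let $a$ lead $b$. Then $h\in\{-1,0,1\}$, and the test weight is $10+\lfloor p_ah/6\rfloor+\lfloor-p_bh/6\rfloor$. This is 10 for $h=0$ and 9 otherwise, as required.

For (A3), take $(a,b)=(o,e_i)$ and put $k=h+c_i+1$. We have $k\ge-1$, and $G'$ satisfies the comparison exactly if $k\ge0$. The test weight is
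$$10+\lfloor k/3\rfloor+\lfloor(2-k)/6\rfloor.$$
This is 9 for $k=-1$ and 10 for $k\in\{0,1,2\}$. For $k\ge3$, it is at least 10, since $\lfloor(2-k)/6\rfloor\ge\lfloor(2-k)/3\rfloor=-\lfloor k/3\rfloor$.

For (A4), put $\eta=(G_{b_j}-z_j)\bmod6$. By (A1), the two ring edges at $b_j$ have total weight
$$\lfloor(11-\eta)/6\rfloor+\lfloor(16+\eta)/6\rfloor.$$
This is 3 if $b_j$ is marked and 4 otherwise. If $b_j$ advances, the test replaces 11 by 10. The total is then 3 for $\eta\in\{5,0,1\}$, that is, if $b_j$ is marked before or after the advance, and 4 otherwise. The ring fails exactly if all three proxies contribute 3. Since $G$ is admissible, this happens exactly if all three are marked in $G'$. ∎

The gadgets also combine into cycles that we did not intend. We show that these do no harm.

**Lemma 11.** *(a) If $G_a\le G_o+2$ for all $a\ne e_0$, then in every advance from $G$, all non-gadget cycles of $H$ through the advancing agent pass. (b) If $G_o=G_{e_0}+1$, then every cycle using $(o,e_0)$ has non-negative weight under $\omega_G$.*

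*Proof.* Call $s(a,b)-5$ the *length* of $(a,b)$. All edges of $H$ have positive length. Default edges have length 95, and ring edges have length at least 6. Tie edges, comparison edges, and $(e_0,o)$ have length at least 25.

For a cycle $C$, let $\tau(C)=\sum_{(a,b)\in C}p_a(G_a-G_b)$. This sum telescopes. It equals $G_o-G_b$ if $C$ has an edge $(o,b)$, and 0 if $C$ avoids $o$. Since $6\lfloor m/6\rfloor\ge m-5$ for every integer $m$,
$$6\,\omega_G(C)\ge\operatorname{length}(C)+\tau(C).\tag{5}$$
The same bound holds for test weights after subtracting 2 on the right.

We claim that every path in $H$ between distinct variables has length at least 37. It suffices to consider paths with no default edge and no inner variable. Such a path runs through $o$ or through a single guard. In the first case, its length is at least 50. In the second, it uses at least one tie edge and two ring edges, which proves the claim.

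Next, consider a cycle of $H$ with no default edge and at most one variable. If it contains $o$, it is a tie or a comparison. Otherwise, all its non-variable agents lie in one guard. A variable other than $e_0$ is joined to at most one agent of that guard by non-default edges, and $e_0$ can be joined to it only by ring edges. So the cycle is a tie, a ring, or a pair $f_j,f'_j$.

Thus every non-gadget cycle of $H$ has a default edge or two variables, and hence length at least 74. Since $(o,e_0)\notin H$, the assumption in (a) gives $\tau(C)\ge-2$. The test weight is therefore at least $70/6>10$.

In (b), the 2-cycle on $o,e_0$ has weight $-5+5=0$. Any other cycle using $(o,e_0)$ enters $o$ by a default edge or from a variable other than $e_0$. Its path from $e_0$ to $o$ thus has length at least $37+25$. The edge $(o,e_0)$ has length $-37$, and $\tau(C)=1$. So the weight is positive by (5). ∎

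We can now prove our main result.

**Theorem 12.** *Stepwise Envy Elimination is Ackermann-complete even under all of the following restrictions.*

- *There are two additional items, worth 6 and 62 to one agent and 6 and 61 to all others.*
- *Each agent holds one initial item, all values are at most 132, and there is one envy edge.*
- *An extension with at most 366 items per agent resolves envy.*

*Proof.* The construction meets the first two restrictions, since all slacks lie between $-32$ and $100$. For the third, give 366 copies of $t$ to $e_0$ and 36 copies of $g$ to every other agent. As $366\cdot6=36\cdot61$, the slack of $(o,e_0)$ rises by 36 and no other slack changes.

By Observation 1 and Lemma 2(a), it remains to show that a safe resolving schedule exists if and only if $(\Delta,c)$ has a successful run.

*From a schedule to a run.* Take the sequence of legal advances given by Lemma 9. By Lemma 10, all its vectors are admissible.

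No form ever becomes negative. Indeed, a form changes by at most 1 per advance, so it would have to take the value $-1$. At that moment, consider its guard with $r_j\equiv G_{a_j}$ for all $j$. By (A2), all three proxies are marked, contradicting (A4). Hence (3) always holds.

Consider an advance of some $y_\delta$, and let $N$ and $x$ be the values after it. The advance leaves $G_u$ unchanged, so $G_u\le N-1$. For $i\in[d]$, we obtain from (3), (A3), and (A2) that
$$N+c_i-x_i\le G_{e_i}\le G_o+c_i+1\le G_u+c_i+1\le N+c_i.$$
Thus $x_i\ge0$, and the advances of the variables $y_\delta$ describe a run.

At the end, the 2-cycle on $o,e_0$ has non-negative weight. Omitting the rounding gives $-1+G_o-G_{e_0}\ge0$. Since $c_0=-1$,
$$N-1-x_0\le G_{e_0}\le G_o-1\le N-1.$$
So $x_0\ge0$, and the run is successful.

*From a run to a schedule.* Cut a successful run at the first vector with $x_0=0$. To *raise* a variable $a$, we advance first the proxies that lead $a$, then $a$, and then all agents that $a$ leads. We simulate each vector $\delta$ of the run as follows.

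1. For each occurrence of $y_\delta$ below one of $e_0,\dots,e_d$ in turn, raise its proper ancestors from the root downwards.
2. Raise $y_\delta$.
3. Raise the proper ancestors of $y_\delta$ in the tree of $u$ from the bottom upwards.

Suppose that all forms are 0 beforehand. Each pass in Step 1 sets the form of the root to 1 and moves this 1 down to the parent of the leaf. Two passes in the same tree share only the root, which is not the parent of a leaf. Step 2 resets these forms to 0 and sets one form in the tree of $u$ to 1. Step 3 moves that 1 upwards and finally removes it. Hence all forms stay in $\{0,1\}$ and return to 0, and (3) holds with equality after each simulated vector.

We check that every intermediate $G$ is admissible. Conditions (A1) and (A2) hold by the order of the advances. During a raise, at most one proxy of each guard changes. Its three proxies therefore show the entries that their variables have before the raise or after it. So $\sum_j\varepsilon_jG_{b_j}\in\{0,1\}$, and (A4) follows from (4).

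For (A3), let $N$ and $x$ be the values before $\delta$ is simulated. Throughout this simulation, $G_o\ge N$, and for $i\in[d]$,
$$G_{e_i}\le N+1+c_i-(x_i+\delta_i)\le N+c_i+1.$$
This proves (A3). As $c_i\le1$, it also bounds the entries of $e_1,\dots,e_d$ by $N+2$.

Every variable other than $e_0,\dots,e_d$ ends this simulation at a sum of entries of distinct variables $y_{\delta'}$, so its entry is at most $N+1$. Each proxy ends at the entry of its variable, and $e_0$ has no proxy but itself. Thus $G_a\le G_o+2$ holds throughout for all $a\neq e_0$. By Lemmas 10 and 11(a), all advances are legal.

When the run ends, $G_o=N$ and $G_{e_0}=N-1$. The cycles of $H$ are positive by Lemma 9, and all other cycles are non-negative by Lemma 11(b). Lemma 9 now yields a safe resolving schedule. ∎

**Corollary 13.** *For every primitive recursive function $\varphi$, there is a yes-instance satisfying the restrictions of Theorem 12 in which every safe resolving schedule uses more than $\varphi(n)$ items.*

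*Proof.* Otherwise, trying all schedules of length at most $\varphi(n)$ would decide an Ackermann-hard problem in primitive recursive time. ∎

## 5 Conclusion

The polynomial-time algorithm for unlimited supply cannot be extended to stepwise delivery without new envy. Already for two items, neither the running time nor the number of added goods admits a primitive recursive bound.

Several cases remain open. Batches serving all $n$ agents give the polynomial-time problem of [1], while batches serving $n-2$ agents give an Ackermann-hard one. What happens for $n-1$? We have also not determined the exact complexity for binary valuations, nor the smallest number of agents for which the problem is non-elementary.

Finally, our reductions let the gap on the one envy edge grow before it is closed. If existing envy may never exceed its initial amount, then every slack has a fixed lower bound. The problem then becomes an instance of coverability in vector addition systems and lies in EXPSPACE [14]. Is that variant EXPSPACE-hard for two items? It would also be interesting to study schedules in which every intermediate allocation must be EF1.
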